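# How Much Data Does a Learned Kernel Need? Sharp Sample-Splitting Thresholds in Multi-Index Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive weighted average estimators such as Adank learn a kernel from $m$ of $n$ observations and use it to average the remaining responses. We determine, up to constant factors, the smallest $m$ compatible with the minimax rate. Responses are bounded, the design on $[0,1]^d$ is arbitrary and unknown, and the regression function is an $\alpha$-Hölder function of $k<d$ unknown linear indices. The parameters $0<\alpha\le1$, $k$ and $d$ are fixed and known. The answer depends on how the weights are formed. An unnormalized kernel needs $m\asymp n$. Weights that may also use all the covariates need $m\asymp n^{(4\alpha+k)/(4\alpha+2k)}\sqrt{\log n}$. A normalized nonnegative kernel needs the same amount when $\alpha\ge k/4$, and needs $m\asymp n^{k/(2\alpha+k)}/\log n$ when $\alpha<k/4$. The lower bounds hold for every architecture and training algorithm. The upper bounds are attained by explicit partition kernels.

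## 1 Introduction

A weighted average estimator can exploit hidden structure when its weights are learned from responses. Xu, Yu and Zhong [2024] build their method Adank on this idea. They fit a kernel on a training subset and use it to average the responses of a separate evaluating subset. Their Theorem 2 concerns regression functions of $k$ linear indices, where $d_\delta=2k$ in their notation. It assigns all but $o(n)$ observations to training and bounds the excess risk by a multiple of $(\log n)^2n^{-2\alpha/(2\alpha+2k)}$.

The rate can be improved to the classical $n^{-2\alpha/(2\alpha+k)}$ and no further. The allocation raises a harder question: how many observations must be spent on the kernel to attain that rate? A lower bound for estimating the indices does not answer it. A kernel need not commit to one set of indices, and may hedge among many or encode something else entirely.

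We answer the question for bounded responses, arbitrary unknown designs and $0<\alpha\le1$. Our contributions are as follows.

- For Adank's unnormalized formula, a constant fraction of the sample is necessary and sufficient. Enlarging the evaluating subset cannot compensate for a small training subset.
- For arbitrary weights that do not use the evaluating responses, the threshold is $n^{(4\alpha+k)/(4\alpha+2k)}\sqrt{\log n}=o(n)$. The allocation of Xu, Yu and Zhong can therefore be reversed.
- For normalized nonnegative kernels, the threshold is the same when $\alpha\ge k/4$. When $\alpha<k/4$ it is $n^{k/(2\alpha+k)}/\log n$, which is polynomially larger. Both bounds are sharp, including the logarithms.

For a Lipschitz function of eight indices, for example, unnormalized kernels need $n$ training observations, normalized kernels need $n^{4/5}/\log n$, and general weights need $n^{3/5}\sqrt{\log n}$, up to constants.

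Section 2 reviews earlier work. Section 3 defines the weights and constructs our estimators. Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

## 2 Related works

Estimators of the form $\sum_iw_i(x)Y_i$ differ in the information available to their weights.

**Weights that ignore the responses.** Linear estimators can be polynomially suboptimal [Donoho and Johnstone, 1998], including for functions of a few linear indices [Suzuki and Nitanda, 2021]. The preprint arXiv:2612.25634 gives lower bounds for feature spans that depend on the inputs but not on the labels. Our lower bounds allow arbitrary dependence on $m$ labels.

**Learned kernels.** Gaïffas and Lecué [2007] attain the one-dimensional rate of Stone [1982] in single-index regression by aggregating over a grid of directions. We also search a grid. Conn and Li [2019] learn the bandwidth matrix of a Nadaraya–Watson estimator, and Huang et al. [2025] learn a linear map inside kernel ridge regression. Honest forests [Wager and Athey, 2018] separate the responses that build the weights from those that are averaged, and we borrow their term. To our knowledge, the smallest sufficient training size has not been determined in this literature.

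**Assessing a model without fitting it.** The exponent $4\alpha/(4\alpha+k)$ comes from nonparametric testing [Ingster and Suslina, 2003]. Kong and Valiant [2018] estimate the fit of a linear model from too few observations to learn it, and show that unknown covariance makes this harder. Zhu et al. [2026] separate subspace recovery from prediction in high dimension. Our selection statistics adapt nearest-neighbour estimators of residual variance [Liitiäinen et al., 2010; Devroye et al., 2018].

**Polynomial and information methods.** Logarithmic savings in sample size appear in the work of Valiant and Valiant [2011] on discrete distributions. We use Chebyshev polynomials and moment matching as in Wu and Yang [2019]. Hiding light cells among heavy ones is familiar from closeness testing [Chan et al., 2014]. Controlling a data-dependent choice by mutual information follows Russo and Zou [2016].

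## 3 Method

### 3.1 Notations

We observe $n$ independent copies of $(X,Y)\in[0,1]^d\times[-1,1]$ and write $h(x)=\mathbb E(Y\mid X=x)$. The training subset $\mathscr I_1$ has size $m$, where $2\le m\le n/2$. The evaluating subset $\mathscr I_2$ has size $N=n-m$. Fix $0<\alpha\le1$ and $1\le k<d$, and put
$$\beta=\frac{2\alpha}{2\alpha+k}.$$
The norm $\|\cdot\|$ is Euclidean for vectors and is that of $L^2(\mathbb P_X)$ for functions. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $\alpha,k,d$. We set $0/0=0$.

### 3.2 Three forms of weights

Let $f$ be a measurable kernel learned in any way from the training subset. The **unnormalized** and **normalized** estimators are
$$\hat h(x)=\frac1N\sum_{i\in\mathscr I_2}f(X_i,x)Y_i, \tag{1}$$
$$\hat h(x)=\frac{\sum_{i\in\mathscr I_2}f(X_i,x)Y_i}{\sum_{i\in\mathscr I_2}f(X_i,x)},\qquad f\ge0. \tag{2}$$
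Formula (1) is equation (2) of Xu, Yu and Zhong [2024], and formula (2) is the scalar version of the estimator in their Section 3.4. Both are special cases of an **honest** estimator
$$\hat h(x)=\sum_{i\in\mathscr I_2}w_i(x)Y_i, \tag{3}$$
whose real weights may depend on the training subset and on all evaluating covariates. Independent randomization is allowed throughout.

### 3.3 Partition kernels

Let $R$ be a power of two and $M=R^k$. Let $\mathscr A$ be the set of $k\times d$ matrices with entries in $R^{-1}\mathbb Z\cap[-1,1]$, so that $|\mathscr A|\le(3R)^{kd}$. For $A\in\mathscr A$, put
$$U_A(x)=\tfrac12\mathbf 1+Ax/(3d)\in(0,1)^k.$$
The *cells* of $A$ are the preimages under $U_A$ of the $M$ dyadic cubes of side $1/R$. Define
$$\Delta_A=\mathbb E\operatorname{Var}\bigl(h(X)\mid\text{the cell of }X\bigr).$$
Our estimators select a matrix $\hat A$ and then average evaluating responses within its cells.

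### 3.4 Selecting the partition

The first two rules group $p$ covariates into blocks, separately for each $A$. Blocks are first formed inside cells, leaving at most one point per cell. The leftover points are then paired by repeatedly removing two whose cube centres are closest. At most one point remains alone. Let $G_A$ have entry $1/(|B|-1)$ at $(i,j)$ when $i\ne j$ share a block $B$, and zero otherwise.

**Rule A.** Use the $p=m$ training points, and make one block from each cell containing at least two of them. Choose $\hat A$ to maximize $\mathbf Y^\top G_A\mathbf Y$.

**Rule B** (for $M>m$). Put $p=2M$ and $q=m/(2p)$, and draw independent Bernoulli$(q)$ variables $\delta_1,\dots,\delta_p$. Fill position $i$ with a new training point if $\delta_i=1$, and with a new evaluating covariate otherwise. Inside each cell, form as many disjoint pairs as possible, in index order. Choose $\hat A$ to maximize
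$$\hat Q_A=\frac1{pq^2}\sum_{i,j}(G_A)_{ij}\delta_i\delta_jY_iY_j.$$
Only training responses enter this statistic.

The third rule uses the training subset alone, and works even when most cells are empty. It requires the following signed coefficients.

**Lemma 1.** *For every integer $K\ge0$ there is $a_K:\{0,1,\dots\}\to[-e^K,e^K]$, with $a_K(0)=1$ and $a_K(j)=0$ for $j>K$, such that $\mu_K(\lambda)=\mathbb E\,a_K(\operatorname{Poisson}(\lambda))$ satisfies*
$$|\mu_K(\lambda)|\le1,\qquad\lambda\mu_K(\lambda)^2\le\frac8{K+1}\qquad(\lambda\ge0).$$

**Rule C** (for $\alpha<k/4$). For $0\le l\le L=\log_2R$, define level-$l$ cells using dyadic cubes of side $2^l/R$. Put
$$\eta=\frac{1-4\alpha/k}{40},\qquad K_l=\lfloor\eta\,2^{-lk/2}\log m\rfloor,\qquad m_l=\frac{\eta'm}{(l+1)^2}.$$
Give level $l$ its own training sample of size Poisson$(m_l)$. Let $N_l(x)$ and $\bar Y_l(x)$ be the count and mean response of that sample in the level-$l$ cell of $x$. With $Z_l=a_{K_l}(N_l)$, define
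$$\check h_{L+1}=0,\qquad\check h_l=(1-Z_l)\bar Y_l+Z_l\check h_{l+1}. \tag{4}$$
Construct an independent copy $\check h_0'$. On $m'=\lceil\eta'm\rceil$ further training points, compute
$$\hat T_A=\frac1{m'}\sum_i\bigl(Y_i-\check h_0(X_i)\bigr)\bigl(Y_i-\check h_0'(X_i)\bigr).$$
Choose $\hat A$ to minimize the median of $2r+1$ independent repetitions of $\hat T_A$, where $r=\lceil(2d+1)/\eta\rceil$. The constant $\eta'>0$ is small enough that, for large $m$, the expected total sample size is at most $m/2$.

A rule that runs out of training points returns an arbitrary matrix.

## 4 Theory

**Assumption 1.** *$|Y|\le1$ and $h(x)=g(Ax)$, where $A\in[-1,1]^{k\times d}$ and $|g(u)-g(v)|\le\|u-v\|^\alpha$ for all $u,v$. The distribution of $X$ on $[0,1]^d$ is arbitrary.*

With bounded $Y$ and $A$, Assumption 5 of Xu, Yu and Zhong [2024] implies this model up to constants, by taking $g(v)=\mathbb E[\tilde g_0(AX,v)Y]$. Conversely, every distribution in our lower bounds has a design density, constant conditional variance and $g\in[1/8,3/8]$. After rescaling $A$, it satisfies their Assumptions 2, 3 and 5 with fixed constants and the kernel $\tilde g_0(u,v)=g(u)g(v)/\|h\|^2$. Our lower bounds therefore hold inside their model.

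Let $\mathcal R_{\rm un}$, $\mathcal R_{\rm nor}$ and $\mathcal R_{\rm hon}$ denote $\inf\sup\mathbb E\|\hat h-h\|^2$. The supremum is over Assumption 1, and the infimum is over estimators of the forms (1), (2) and (3), respectively.

**Theorem 1.** *Every estimator based on $n$ observations has worst-case risk at least $cn^{-\beta}$ under Assumption 1. Define*
$$m_{\rm un}=n,\qquad m_{\rm hon}=n^{\frac{4\alpha+k}{4\alpha+2k}}\sqrt{\log n},\qquad m_{\rm nor}=\begin{cases}m_{\rm hon},&\alpha\ge k/4,\\ n^{\frac k{2\alpha+k}}/\log n,&\alpha<k/4.\end{cases}$$
*For each of the three forms and every sequence $2\le m(n)\le n/2$,*
$$\mathcal R_\bullet=O(n^{-\beta})\quad\text{if and only if}\quad\liminf_{n\to\infty}m/m_\bullet>0.$$

This follows from bounds for general splits. Put
$$\Psi(s)=n^{-\beta}+\min\Bigl\{(\sqrt s/m)^{\frac{4\alpha}{4\alpha+k}},\ n^{-\frac{2\alpha}{2\alpha+d}}\Bigr\},\qquad\gamma=\frac{4\alpha+2d}{4\alpha+k},\qquad\ell=\log(e+m^\gamma/n).$$

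**Theorem 2.** *Let $2\le m\le n/2$.*

1. *$\mathcal R_{\rm un}\asymp m^{-\beta}$.*
2. *$\Psi(\ell)\lesssim\mathcal R_{\rm hon}\lesssim\Psi(\log m)$. If $\alpha\ge k/4$, the same bounds hold for $\mathcal R_{\rm nor}$.*
3. *If $\alpha<k/4$, then $\mathcal R_{\rm nor}\lesssim n^{-\beta}+(m\log m)^{-2\alpha/k}$. Moreover, $n^\beta\mathcal R_{\rm nor}\to\infty$ along every sequence with $m=o(n^{1-\beta}/\log n)$.*

The bounds in part 2 agree up to constants when $m^\gamma\le n$, and also when $m^\gamma\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$. In between they differ by at most a logarithmic factor. This window lies polynomially below the thresholds of Theorem 1.

The upper bounds rest on the next proposition.

**Proposition 1.** *Under Assumption 1, $\mathbb E\Delta_{\hat A}\lesssim R^{-2\alpha}$ in each of the following cases:*

- *Rule A, if $\alpha\ge k/4$ and $R^{4\alpha+k}\le m^2/\log m$;*
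- *Rule B, if $M>m$ and $R^{4\alpha+k}\le m^2/\log m$;*
- *Rule C, if $\alpha<k/4$ and $M\le m\log m$.*

Each lower bound has a different cause. An unnormalized average sees only the product of $h$ and the design density, and this product can be held constant. An honest average with small variance must nearly reproduce $h$ from a space of small dimension, and the training labels say too little about where that space should lie. A normalized kernel must choose between averaging along rows and along columns of small arrays of boxes. A few heavy arrays, whose variation is small enough to fit either choice, erase the evidence for that choice.

## 5 Conclusion

In Hölder multi-index regression, the training size needed by a learned kernel depends on how the kernel is turned into weights. Adank's unnormalized formula requires a constant fraction of the data. Normalization reduces this to a vanishing fraction. Further use of the evaluating covariates reduces the order again exactly when $\alpha<k/4$.

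Our constructions use known $\alpha$ and $k$ and a search over $\mathscr A$. We do not prove that a network trained with the Adank objective attains the thresholds, and we do not treat $\alpha>1$.

## Appendix A. Upper bounds

We use the standard Hoeffding, Bernstein, bounded differences and Efron–Stein inequalities [Boucheron et al., 2013]. We may assume that $m$ is large, because $\Delta_A\le1$ and the zero estimator has risk at most one. Rounding the true matrix gives $A_*\in\mathscr A$ with
$$|h(x)-h(x')|\le C\bigl(\|U_{A_*}(x)-U_{A_*}(x')\|+1/R\bigr)^\alpha. \tag{5}$$
In every case of Proposition 1 we have $\log|\mathscr A|\lesssim\log m$ and $(\log m)/m\lesssim R^{-2\alpha}$. Events of probability $O(1/m)$, including running out of training points, can therefore be ignored.

### A.1 Proposition 1 for Rules A and B

Write $h_i=h(X_i)$ and $V_A=\mathbf h^\top(I-G_A)\mathbf h/p$. A block $B$ contributes
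$$\frac1{|B|-1}\sum_{i<j\in B}(h_i-h_j)^2=\frac{|B|}{|B|-1}\sum_{i\in B}(h_i-\bar h_B)^2$$
to $pV_A$, and a lone point contributes a number in $[0,1]$. Also $0\preceq I-G_A\preceq2I$.

Among any $j\ge2$ points of $[0,1]^k$, two are within distance $Cj^{-1/k}$. Both rules have $p\ge M$, so (5) gives
$$V_{A_*}\lesssim R^{-2\alpha}+\frac1p\sum_{j\le M}j^{-2\alpha/k}\lesssim R^{-2\alpha}+\frac{\log m}p\lesssim R^{-2\alpha}. \tag{6}$$

For independent $\zeta_i\in[0,b]$, the bound $\mathbb Ee^{-\zeta_i/b}\le e^{-\mathbb E\zeta_i/(2b)}$ shows that
$$\sum\mathbb E\zeta_i\le2\sum\zeta_i+2bs\quad\text{with probability at least }1-e^{-s}. \tag{7}$$
Let $v(x)$ be the variance of $h$ in the cell of $x$. By (7), $p\Delta_A\le2\sum_iv(X_i)+2s$.

Now condition on the cell labels, which determine the blocks, and choose $\lfloor|B|/2\rfloor$ disjoint pairs in each block. The variables $(h_i-h_j)^2$ over these pairs are independent, and their sum is at most $2pV_A$. Each has mean at least $v(X_i)+v(X_j)$, so their total mean is at least $\frac23\sum_iv(X_i)-1$. Apply (7) again, with $s=C\log m$. With probability $1-O(1/m)$,
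$$\Delta_A\lesssim V_A+R^{-2\alpha}\quad\text{for all }A\in\mathscr A. \tag{8}$$

*Rule A.* Put $\boldsymbol\epsilon=\mathbf Y-\mathbf h$. The rule minimizes
$$V_A+\frac2m\boldsymbol\epsilon^\top(I-G_A)\mathbf h-\frac1m\boldsymbol\epsilon^\top G_A\boldsymbol\epsilon.$$
Condition on the covariates. Since $\|(I-G_A)\mathbf h\|^2\le2mV_A$, Hoeffding's inequality bounds the second term in absolute value by $C\sqrt{V_As/m}$, with probability at least $1-2e^{-s}$.

For a matrix $G$ with zero diagonal and independent centred variables bounded by 2, the Hanson–Wright inequality [Rudelson and Vershynin, 2013] gives $|\boldsymbol\epsilon^\top G\boldsymbol\epsilon|\le C(\|G\|_F\sqrt s+\|G\|_{\rm op}s)$ with probability at least $1-2e^{-s}$. Here $\|G_A\|_F^2\le2M$ and $\|G_A\|_{\rm op}\le1$. Also $\sqrt{M\log m}/m\le R^{-2\alpha}$ by hypothesis. With probability $1-O(1/m)$, the criterion is thus within $V_A/2+CR^{-2\alpha}$ of $V_A$ for every $A$. Equations (6) and (8) finish the proof.

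*Rule B.* Given the covariates, $\hat Q_A$ is a sum of $M$ independent terms and has mean $\|\mathbf h\|^2/p-V_A$. The absolute value of each term and the total variance are both at most $2/(pq^2)=16M/m^2$. By Bernstein's inequality, with probability $1-O(1/m)$ all deviations are at most
$$C\left(\frac{\sqrt{M\log m}}m+\frac{M\log m}{m^2}\right)\lesssim R^{-2\alpha}.$$
Again (6) and (8) apply. ∎

### A.2 Proof of Lemma 1

Put $s=2K+1$ and
$$T(\lambda)=\prod_{j=1}^K(1-\lambda/\lambda_j),\qquad\lambda_j=8s\sin^2(j\pi/s)\ge32j^2/s.$$
Define $a_K(j)=T^{(j)}(0)$, so that $\mu_K(\lambda)=e^{-\lambda}T(\lambda)$. The absolute coefficients of $T$ are dominated by those of
$$\prod_{j\ge1}\Bigl(1+\frac{s\lambda}{32j^2}\Bigr)=\sum_{j\ge0}\frac{(\pi^2s\lambda/32)^j}{(2j+1)!}.$$
Hence $|a_K(j)|\le(s/3)^j/j!\le e^K$ for $K\ge1$. For $K=0$ the bound is immediate.

If $\lambda\le8s$, write $\lambda=8s\sin^2\vartheta$. Then $T(\lambda)=\sin(s\vartheta)/(s\sin\vartheta)$, so $|T|\le1$ and $\lambda T^2\le8/s$. If $\lambda>8s$, the series gives $|T(\lambda)|\le e^{\sqrt{s\lambda/3}}\le e^{\lambda/2}$. Then $|\mu_K|\le1$ and $\lambda\mu_K^2\le\lambda e^{-\lambda}\le1/\lambda\le8/s$. ∎

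### A.3 Proposition 1 for Rule C

**Mean.** Put $\tilde h_l=\mathbb E\check h_l$. Then
$$\mathbb E\hat T_A=\mathbb E(Y-h(X))^2+\|h-\tilde h_0\|^2.$$
Since $\tilde h_0$ is constant on the cells of $A$, the last term is at least $\Delta_A$. We show that it is $O(R^{-2\alpha})$ for $A_*$.

Let $\bar h_l$ be the conditional mean of $h$ on level-$l$ cells, with $\bar h_{L+1}=0$. Put $z_l=\mathbb EZ_l$, which equals $\mu_{K_l}(m_lp_c)$ on a cell $c$ of probability $p_c$. The levels are independent and $1-a_K(0)=0$, so (4) gives
$$\tilde h_l=(1-z_l)\bar h_l+z_l\tilde h_{l+1}.$$
Using $|z_l|\le1$ and then (5), we obtain for $A_*$
$$|\tilde h_0-\bar h_0|\le\sum_{l=0}^L|z_l|\,|\bar h_{l+1}-\bar h_l|\lesssim\sum_{l=0}^L|z_l|(2^l/R)^\alpha.$$
Level $l$ has $M2^{-lk}$ cells. Lemma 1 and $M\le m\log m$ give
$$\|z_l\|^2\le\frac{8M2^{-lk}}{m_l(K_l+1)}\lesssim(l+1)^22^{-lk/2}.$$
Since $\alpha<k/4$, it follows that
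$$\|h-\tilde h_0\|\lesssim R^{-\alpha}\sum_{l\ge0}(l+1)2^{l(\alpha-k/4)}\lesssim R^{-\alpha}.$$

**Variance.** Fix any $A$. We have $\sum_lK_l\le4\eta\log m$. Hence every $\check h_l$, and every product of distinct $Z_l$, is bounded by $B=2(L+1)m^{4\eta}$.

Given $\check h_0$ and $\check h_0'$, the variance of $\hat T_A$ is $O(B^4/m)$. Its conditional mean is a constant plus
$$F=\int(h-\check h_0)(h-\check h_0')\,d\mathbb P_X.$$
This is a function of the independent vectors $(Z_l,(1-Z_l)\bar Y_l)$, one for each copy, level and cell. It is affine in each vector, with coefficients of size $O(B^3p_c)$.

On the cell $c$ we have $\mathbb E(N_l+1)^{-1}\le1/(m_lp_c)$. As $Z_l$ vanishes for $N_l>K_l$,
$$\mathbb EZ_l^2\le\frac{B^2(K_l+1)}{m_lp_c},\qquad\mathbb E(\bar Y_l-\bar h_l)^2\le\frac2{m_lp_c}.$$
The Efron–Stein inequality now gives $\operatorname{Var}F\lesssim B^8(\log m)\sum_lm_l^{-1}$. Therefore $\operatorname{Var}\hat T_A\lesssim m^{33\eta-1}$.

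Because $R^{4\alpha}\le(m\log m)^{1-40\eta}$, Chebyshev's inequality yields
$$\mathbb P\bigl(|\hat T_A-\mathbb E\hat T_A|>R^{-2\alpha}\bigr)\lesssim m^{-\eta}.$$
For the median, this probability is $O(m^{-r\eta})=O(m^{-2d-1})$. A union bound over the $O(m^{2d})$ matrices finishes the proof. ∎

### A.4 Upper bounds in Theorem 2

Average $N'$ observations, independent of $\hat A$, within the cells of $\hat A$. If $N_c$ denotes the count in cell $c$, the conditional risk is at most
$$\Delta_{\hat A}+\sum_cp_c\,\mathbb E\frac2{N_c+1}\le\Delta_{\hat A}+\frac{2M}{N'}. \tag{9}$$

*Part 2.* Take the largest $R$ with $R^{2\alpha+k}\le n$ and $R^{4\alpha+k}\le m^2/\log m$. Use Rule A if $\alpha\ge k/4$. Otherwise use Rule C if $M\le m$, and Rule B if $M>m$. For Rule B, reserve $2M=o(n)$ evaluating points and give them weight zero. By (9), the risk is $O(R^{-2\alpha})$. Alternatively, a fixed $d$-dimensional histogram has risk $O(n^{-2\alpha/(2\alpha+d)})$ by the same calculation. The better choice gives $\Psi(\log m)$. Except under Rule B, the estimator has the form (2).

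*Part 3.* Use Rule C with the largest $R$ satisfying $R^{2\alpha+k}\le n$ and $R^k\le m\log m$, and apply (9).

*Part 1.* Take $R\asymp m^{1/(2\alpha+k)}$ and apply Rule A or C to half of the training subset. Let $B_c$ be the count of cell $c$ among the other $m''$ training points, and put $\hat p_c=(B_c+1)/(m''+1)$. Set $f(z,x)=1/\hat p_c$ if $z$ and $x$ share the cell $c$, and $f(z,x)=0$ otherwise.

Write $b=(m''+1)p_c$. The binomial formula gives $\mathbb E[(B_c+1)\cdots(B_c+j)]^{-1}\le b^{-j}$ and $\mathbb E(p_c/\hat p_c)\ge1-e^{-b}$. Combining the former with
$$\frac1{(B_c+1)^2}\le\frac{\min\{2,\ 1+3/(B_c+3)\}}{(B_c+1)(B_c+2)}$$
gives $\mathbb E(p_c/\hat p_c)^2\le\min\{2,1+3/b\}$. Hence $\mathbb E(p_c/\hat p_c-1)^2\le5/b$. The risk of (1) is therefore at most
$$\mathbb E\Delta_{\hat A}+\frac{5M}{m''+1}+\frac{2M}N\lesssim m^{-\beta}.\qquad∎$$

## Appendix B. Lower bounds for unnormalized and honest weights

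In all lower bounds, $Y$ given $X=x$ has law $q_{h(x)}$, where
$$q_s(\pm1)=\tfrac12\bigl(\tfrac12+s^2\pm s\bigr),\qquad q_s(0)=\tfrac12-s^2,\qquad s\in[1/8,3/8].$$
This law has mean $s$ and variance $1/2$. Its probabilities are quadratic in $s$ and at least $1/8$. From now on, $R$ need not be a power of two.

### B.1 A subspace inequality

In this appendix, projections and distances are taken in $L^2(dx)$. Let $R\ge3$, $M=R^k$ and $\varphi(s)=\cos(\pi s/2)\mathbf 1(|s|\le1)$. For $j\in\{0,\dots,R-1\}^k$, let $\phi_j(u)$ be the $\mathbb Z^k$-periodization of $\prod_l\varphi(Ru_l-j_l)$. Then $\sum_j\phi_j^2=1$ and $\int\phi_j^2=1/M$. At most $2^k$ of these functions are nonzero at any point, so
$$\int\Bigl(\sum_jb_j\phi_j\Bigr)^2\le2^k\|b\|^2/M. \tag{10}$$

Write $x=(u,v)\in[0,1]^k\times[0,1]^{d-k}$. For $t\in[0,1]^{d-k}$ and independent uniform signs $\theta_j$, put
$$\psi_{t,j}(x)=\phi_j\bigl(u+(t\cdot v)e_1\bigr),\qquad\xi=\sum_j\theta_j\psi_{t,j},\qquad h=\tfrac14+\rho\xi,\qquad\rho=c_0R^{-\alpha}.$$
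By periodicity, the $\psi_{t,j}$ also satisfy (10). The function $\sum_j\theta_j\phi_j$ is bounded by $2^k$ and is $CR$-Lipschitz. For small $c_0$, Assumption 1 therefore holds and $h\in[1/8,3/8]$.

For a subspace $S$ with orthogonal projection $\Pi_S$, define
$$\tau(t,S)=\sum_j\int(\Pi_S\psi_{t,j})^2\in[0,1].$$
We use the Donsker–Varadhan inequality $\mathbb EF(a,b)\le I(a;b)+\log\mathbb E_\otimes e^{F(a,b)}$. Here $I$ is mutual information, and $\mathbb E_\otimes$ uses the product of the marginals.

**Lemma 2.** *For fixed $t$ and any random finite-dimensional subspace $S$,*
$$\mathbb E\operatorname{dist}^2(\xi,S)\ge1-2\,\mathbb E\tau(t,S)-2^{k+2}I(\theta;S)/M.$$

*Proof.* Let $H$ be $2^{-k}M$ times the Gram matrix of the $\Pi_S\psi_{t,j}$. By (10), $0\preceq H\preceq I$. For fixed $H$ and a standard Gaussian vector $z$,
$$\mathbb E_\theta e^{\theta^\top H\theta/4}=\mathbb E_z\prod_j\cosh\bigl((H^{1/2}z)_j/\sqrt2\bigr)\le\mathbb E_ze^{z^\top Hz/4}\le e^{\operatorname{tr}H/2}.$$
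The Donsker–Varadhan inequality gives $\mathbb E\,\theta^\top H\theta\le2\,\mathbb E\operatorname{tr}H+4I(\theta;S)$. Multiply by $2^k/M$ and subtract from $\mathbb E\int\xi^2=1$. ∎

### B.2 Unnormalized kernels and unrestricted estimators

Take $t=0$, and give $X$ the density proportional to $1/h$. This density lies in $[1/3,3]$ and equals $1+O(\rho)$. One observation has Kullback–Leibler divergence $O(\rho^2)$ from the product of the uniform law and $q_{1/4}$.

For an estimator (1) of finite risk, the conditional mean given $\theta$ and $f$ is a scalar multiple of $\int f(z,\cdot)\,dz$, because $h$ times the density is constant. Let $S$ be spanned by this function and the constant 1. By Jensen's inequality, the Bayes risk is at least $\frac13\rho^2\,\mathbb E\operatorname{dist}^2(\xi,S)$.

By (10), $\tau(0,S)\le2^{k+1}/M$. Also $I(\theta;S)\le Cm\rho^2$. With $R=\lceil C'm^{1/(2\alpha+k)}\rceil$ and $C'$ large, Lemma 2 gives $\mathcal R_{\rm un}\gtrsim m^{-\beta}$.

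The same argument with $S=\operatorname{span}(1,\hat h)$, and $n$ in place of $m$, gives the classical bound $cn^{-\beta}$ for every estimator. ∎

### B.3 Honest weights

Let $X$ be uniform, and draw $t$ uniformly and independently of $\theta$. For a large constant $\kappa$, take
$$R=\Bigl\lceil\kappa\max\bigl\{n^{1/(2\alpha+d)},\ (m^2/\ell)^{1/(4\alpha+k)}\bigr\}\Bigr\rceil.$$
In view of B.2, it suffices to prove that the risk is at least $c\rho^2$, and we may assume $R^{2\alpha+k}\le n$. Put $D=\lceil nR^{-2\alpha}\rceil$, so that $D\le2nR^{-2\alpha}\le R^d$.

**Step 1: weights determine a subspace.** Define $W:\mathbb R^N\to L^2$ by $Wy=\sum_iy_iw_i$. Given everything except the evaluating responses, the risk equals
$$\|W\mathbf h-h\|^2+\tfrac12\|W\|_{\rm HS}^2,$$
where bold letters denote values at the evaluating covariates. Let $S$ be spanned by $W\mathbf 1-1$ and the first $D-1$ left singular vectors of $W$, or all of them if there are fewer. The remaining singular values are at most $\|W\|_{\rm HS}/\sqrt D$. Since $\|\boldsymbol\xi\|\le2^k\sqrt n$,
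$$\rho\operatorname{dist}(\xi,S)\le\|W\mathbf h-h\|+2^k\rho\sqrt{n/D}\,\|W\|_{\rm HS}.$$
The Bayes risk is therefore at least $c\rho^2\,\mathbb E\operatorname{dist}^2(\xi,S)$. The evaluating covariates are independent of the parameters and the training data, so $S$ depends on $(t,\theta)$ only through the training data.

**Step 2: the training data say little about $t$.** At every $x$ we have $\mathbb E_\theta\xi(x)=0$ and $\mathbb E_\theta\xi(x)^2=1$. Hence $\bar q=\mathbb E_\theta q_{h(x)}$ depends on neither $x$ nor $t$. Let $Q$ be the product of the uniform law and $\bar q$.

For fixed $t$, write the likelihood ratio of one observation with respect to $Q$ as $1+r_\theta$. Then $\mathbb E_\theta r_\theta=0$ and $|r_\theta|\le C\rho$. For fixed $\theta'$, the inner product $\langle r_\theta,r_{\theta'}\rangle_Q$ is centred, and flipping one sign changes it by at most $C\rho^2/M$. By the bounded differences inequality, the law $P_t$ of the training data satisfies
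$$1+\chi^2(P_t,Q^m)=\mathbb E\bigl(1+\langle r_\theta,r_{\theta'}\rangle_Q\bigr)^m\le\mathbb Ee^{m\langle r_\theta,r_{\theta'}\rangle_Q}\le e^{Cm^2\rho^4/M},$$
where $\theta'$ is an independent copy of $\theta$. Consequently
$$I(t;S)\le Cm^2\rho^4/M\le C\ell/\kappa,\qquad I(\theta;S\mid t)\le Cm\rho^2\le C\sqrt{M\ell}. \tag{11}$$

**Step 3: a fixed subspace serves few directions.** We claim that $\dim S\le D$ implies
$$\int\tau(t,S)\,dt\le\zeta:=CD^{1/d}/R. \tag{12}$$
Put $J=\lceil D^{1/d}\rceil$. Split the Fourier series of $\phi_j$ into frequencies $\omega\in\mathbb Z^k$ with $|\omega_1|<J$ and with $|\omega_1|\ge J$. The Fourier coefficients of the first factor of $\phi_j$ are at most $2/R$ in modulus. The squared norms of the low-frequency parts therefore sum to at most $8J/R$.

For a unit vector $b\in S$, let $\hat b(\omega,v)$ be its Fourier coefficients in $u$. Its inner product with the high-frequency part of $\psi_{t,j}$ is $\langle\phi_j,F_t\rangle$, where
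$$F_t(u)=\sum_{|\omega_1|\ge J}e^{2\pi i\omega\cdot u}\int\hat b(\omega,v)e^{-2\pi i\omega_1t\cdot v}\,dv.$$
Plancherel's theorem in $t$ gives $\int\|F_t\|^2dt\le J^{-(d-k)}$. The dual form of (10) gives $\sum_j\langle\phi_j,F_t\rangle^2\le2^k\|F_t\|^2/M$. Summing over an orthonormal basis of $S$, we obtain
$$\int\tau(t,S)\,dt\le\frac{16J}R+\frac{2^{k+1}D}{R^kJ^{d-k}}.$$
This proves (12), because $D^{1/d}\le R$.

**Step 4: conclusion.** Our choices give $R^d/D\ge\frac12\kappa^d\max\{1,\ m^\gamma/(n\ell^{\gamma/2})\}$. Hence
$$s:=\log(1/\zeta)\ge\log\kappa+c\ell-C.$$
Since $e^{s\tau}\le1+\tau e^s$, the Donsker–Varadhan inequality, (11) and (12) yield
$$\mathbb E\tau(t,S)\le\frac{C\ell/\kappa+\log2}{\log\kappa+c\ell-C}\le\frac18$$
for large $\kappa$. Moreover, $\ell\lesssim\log m$ implies $M\ge R\ge c\kappa\ell$. By (11), $2^{k+2}I(\theta;S\mid t)/M\le1/4$ for large $\kappa$. Applying Lemma 2 conditionally on $t$ gives $\mathbb E\operatorname{dist}^2(\xi,S)\ge1/2$. Thus $\mathcal R_{\rm nor}\ge\mathcal R_{\rm hon}\gtrsim\Psi(\ell)$. ∎

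## Appendix C. Lower bound for normalized kernels

Assume $\alpha<k/4$ and $m=o(n^{1-\beta}/\log n)$. Fix an integer $J\ge2$. We prove
$$\liminf n^\beta\mathcal R_{\rm nor}\ge cJ^\beta \tag{13}$$
with an absolute constant $c$. Letting $J\to\infty$ then completes Theorem 2. Asymptotic notation in this appendix may depend on $J$.

Let $R$ be the smallest multiple of $J$ with $R^{2\alpha+k}\ge n/J$. Put
$$\rho=R^{-\alpha}/8,\qquad\delta=J^{-\alpha},\qquad G=R^k/J\asymp n^{1-\beta}.$$

**Step 1: geometry.** Write the first $k+1$ coordinates of $x$ as $(z,u,v)$, with $z\in[0,1]^{k-1}$. We use $G$ arrays, indexed by $i\in\{0,\dots,R-1\}^{k-1}$ and $s\in\{0,J,\dots,R-J\}$. Each consists of $J^2$ cubical boxes of side $1/(4JR)$. For $0\le a,b<J$, the box in row $a$ and column $b$ has lower corner
$$z=\frac iR,\qquad u=\frac{s+a+b/(2J)}R,\qquad v=\frac{s+b+a/(2J)}R,$$
with any remaining coordinates zero.

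Each array has a parameter $(\lambda,\xi)$, where $\lambda>0$ and $\xi\in[-1,1]^{J\times J}$. It receives design probability $\lambda/\Lambda$, spread uniformly over its boxes, where $\Lambda$ is the sum of all the $\lambda$. On box $(a,b)$ we set $h=1/4+\rho\xi_{ab}$.

In the projection $(z,u)$, distinct boxes are at least $1/(4JR)$ apart. Boxes in different rows or different arrays are at least $1/(2R)$ apart. Suppose that each $\xi$ either is constant along every row or lies in $[-\delta,\delta]^{J\times J}$. Since $2\rho\delta\le(4JR)^{-\alpha}$ and $2\rho\le(2R)^{-\alpha}$, the function $h$ is then $\alpha$-Hölder in $(z,u)$ with constant one. It extends to $\mathbb R^k$ with the same constant and values in $[1/8,3/8]$, so Assumption 1 holds. The same is true with columns and $(z,v)$.

**Step 2: two priors.** Let $\nu_1$ be the law of $\xi_{ab}=\theta_a$ and $\nu_2$ the law of $\xi_{ab}=\theta_b$, for independent uniform signs $\theta$. Put $K=\lceil2\log_2G\rceil$ and $\lambda_*=1/(12K)$. We construct two signed measures for each $2\le j\le K$.

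By Bernstein's lemma, a polynomial of degree at most $K$ that is bounded by one on $[-1,1]$ is bounded by $(|w|+|w^2-1|^{1/2})^K$ at $w\in\mathbb C$. After an affine change of variable, such a polynomial bounded by one on $[\lambda_*,K^2\lambda_*]$ is bounded by an absolute constant on the disc $|\lambda|\le\lambda_*$. By Cauchy's estimate, its coefficient of $\lambda^{j-1}$ is at most $C\lambda_*^{1-j}$ in modulus. Represent this coefficient functional by a measure, using the Hahn–Banach and Riesz theorems, and divide the measure by $\lambda$. This gives $\tau_j$ on $[\lambda_*,K/12]$ with
$$\int\lambda^i\,d\tau_j=\mathbf 1(i=j)\quad(1\le i\le K),\qquad\int\lambda\,d|\tau_j|\le C\lambda_*^{1-j}.$$

By the extremal property of Chebyshev polynomials, $|P(1)|\le(2/\delta)^{2j}\sup_{[-\delta,\delta]}|P|$ whenever $\deg P\le2j$. Represent evaluation at 1 by a measure on $[-\delta,\delta]$. Take its product with $\nu_1-\nu_2$, and push forward under $(w,\xi)\mapsto w\xi$. This gives $\chi_j$ on $[-\delta,\delta]^{J\times J}$, of total variation at most $2(2/\delta)^{2j}$, with
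$$\int P\,d\chi_j=\int P\,d(\nu_1-\nu_2)\qquad(\deg P\le2j).$$

Put $\lambda_0=\varepsilon\lambda_*$ and $\sigma=\sum_{j=2}^K\lambda_0^j\,\tau_j\otimes\chi_j$. Choose $\varepsilon=c\delta^4$ small enough that
$$\int\lambda\,d|\sigma|\le C\lambda_*\sum_{j\ge2}(4\varepsilon/\delta^2)^j\le\lambda_0.$$
Then $|\sigma|$ has mass at most $\varepsilon\le1$. Each $\chi_j$ has total mass zero, so the positive and negative parts $\sigma^\pm$ have equal mass. Define probability measures
$$\pi_1=\frac{\operatorname{Dirac}_{\lambda_0}\otimes\nu_1+\sigma^-}Z,\qquad\pi_2=\frac{\operatorname{Dirac}_{\lambda_0}\otimes\nu_2+\sigma^+}Z,\qquad1\le Z\le\tfrac32.$$
Under prior 1 or 2, draw the array parameters independently from $\pi_1$ or $\pi_2$. By Step 1, both priors are supported on Assumption 1.

The two priors give the same mean to $\lambda^jP(\xi)$ whenever $2\le j\le K$ and $\deg P\le2j$. They also give the same mean to $\lambda P(\xi)$ when $P$ depends on at most one entry. Indeed, $\sigma$ annihilates such a function, and a single entry has the same law under $\nu_1$ and $\nu_2$. In particular, $\lambda$ has a common mean $\bar\lambda\in[2\lambda_0/3,2\lambda_0]$.

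**Step 3: the training laws are close.** Take the training subset to be the first $m$ terms of an infinite sample. Consider the first $T$ terms, where $T\sim\operatorname{Poisson}(\Lambda)$. Their restrictions to different arrays are independent. Within one array, a given sequence of $r$ boxes and responses has probability
$$e^{-\lambda}\frac{\lambda^r}{r!}\prod_{i=1}^rJ^{-2}q_{1/4+\rho\xi_{a_ib_i}}(y_i).$$
Positions inside boxes are uniform under both priors.

Expand $e^{-\lambda}$ as a power series. The product has degree at most $2r$ in $\xi$, so by Step 2 all terms of degree at most $K$ in $\lambda$ have equal means under the two priors. Summed over all outcomes, the other terms have absolute value at most
$$\sum_{j>K}\frac{(2\lambda)^j}{j!}\le\sum_{j>K}(e/6)^j\le2^{-K}\le G^{-2}.$$
The two laws of the Poisson sample are therefore within $1/G$ in total variation.

Fix an array. Let $E$ be the event that its parameter comes from the Dirac component and that it receives none of the $T$ points. Under either prior, $\mathbb P(E)=e^{-\lambda_0}/Z\ge1/2$ for large $n$. From now on we condition on $E$. This leaves the other arrays, and hence the total variation bound, unchanged.

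Since $\operatorname{Var}\lambda\le K\bar\lambda$ and $\bar\lambda\asymp1/K$,
$$\Lambda/(G\bar\lambda)=1+O_{\mathbb P}(K/\sqrt G). \tag{14}$$
Also $G\bar\lambda\asymp n^{1-\beta}/\log n\gg m$. With probability tending to one, we thus have
$$T\ge m\qquad\text{and}\qquad\frac1{3G}\le\frac{\lambda_0}\Lambda\le\frac2G. \tag{15}$$

**Step 4: the kernel cannot choose between rows and columns.** Draw a test point $x$ uniformly from the fixed array. Let $W_{\rm row}$, $W_{\rm col}$ and $W_{\rm box}$ be the total weights that (2) assigns to the row, column and box of $x$. The weights are nonnegative and sum to at most one, so
$$W_{\rm row}+W_{\rm col}-W_{\rm box}\le1. \tag{16}$$
The denominator of (2) cancels in the event $H=\{W_{\rm row}>W_{\rm col}\}$. Hence $H$ depends only on $f$, on $x$, and on the evaluating covariates inside this array.

Given the parameters, those covariates are independent uniform points whose number is Binomial$(N,\lambda_0/\Lambda)$. Replace this law by Binomial$(N,\lambda_0/(G\bar\lambda))$, which is free of the parameters and common to both priors. By (14), the Kullback–Leibler divergence between the two binomial laws is $O_{\mathbb P}(NK^2/G^2)$. This tends to zero, since $G^2\gtrsim n^{4/3}$. Together with Step 3, this shows that
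$$\mathbb P_1(H^c\mid E)+\mathbb P_2(H\mid E)\ge1-o(1), \tag{17}$$
uniformly over arrays and training algorithms.

**Step 5: the cost of a wrong choice.** Let $N_{\rm box}$ be the number of evaluating points in the box of $x$. Under (15), its conditional mean is at most
$$\frac{2n}{GJ^2}\le2R^{2\alpha}=\frac1{32\rho^2}.$$
Under either prior, $N_{\rm box}\le\rho^{-2}$ therefore holds except with probability $1/32+o(1)$.

On $E\cap\{T\ge m\}$, the signs of the fixed array are independent of the weights and the covariates. Under prior 1, average over the sign of the row of $x$ and over the evaluating responses. When $N_{\rm box}\le\rho^{-2}$, the mean squared error at $x$ is at least
$$\rho^2(1-W_{\rm row})^2+\tfrac12\sum_iw_i(x)^2\ \ge\ \rho^2\bigl\{(1-W_{\rm row})^2+\tfrac12W_{\rm box}^2\bigr\}.$$
On $H^c$, inequality (16) forces $W_{\rm row}\le3/4$ or $W_{\rm box}\ge1/2$. The error is then at least $\rho^2/16$. The symmetric statement holds on $H$ under prior 2.

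Sum over the arrays, using (15) and (17). The two Bayes risks add up to at least
$$G\cdot\frac12\cdot\frac1{3G}\cdot\frac{\rho^2}{16}\Bigl(1-\frac1{16}-o(1)\Bigr).$$
Since $\rho^2\sim(J/n)^\beta/64$, this proves (13). ∎

## Appendix D. Proof of Theorem 1

The bound for unrestricted estimators was proved in B.2. Sufficiency of each threshold follows by substitution into Theorem 2. Necessity for unnormalized kernels follows from part 1. For normalized kernels with $\alpha<k/4$, it follows from part 3 applied along a subsequence.

In the remaining cases, a risk of order $n^{-\beta}$ implies $\Psi(\ell)=O(n^{-\beta})$. Because $d>k$, we have $n^{-2\alpha/(2\alpha+d)}\gg n^{-\beta}$. Hence, for some $c'>0$ and all large $n$,
$$m\ge c'\,n^{\frac{4\alpha+k}{4\alpha+2k}}\sqrt\ell.$$
Since $\ell\ge1$, the ratio $m^\gamma/n$ is then at least a constant multiple of $n^{(d-k)/(2\alpha+k)}$. Thus $\ell\gtrsim\log n$ for large $n$, and $\liminf m/m_{\rm hon}>0$. ∎
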